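# Threshold Transfer Policies for Gatekeepers: A Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A customer service gatekeeper works through a list of resolution attempts. After each failure, the gatekeeper sees whether a new customer has arrived and whether an expert is free, and decides whether to transfer. Dada, Hathaway and Kagan propose threshold policies for this decision and report losses below 1.9% on random instances. We ask how much such policies can lose. We use their single-agent model without a waiting room and measure long-run revenue net of transfer fees. When an expert is always available, we show that the worst-case loss equals an explicit constant, approximately 20.86%. The same upper bound holds when waits for the expert are short, or when one transfer method is preferred in every congestion state. With no restriction on the parameters, the best threshold policy earns at least 63.5% of the optimum; the exact constant in that case remains open. Policies that ignore congestion are guaranteed one third of the optimum, and this fraction is tight.

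**Key words:** gatekeepers, threshold policies, performance guarantees, dynamic programming

## 1. Introduction

Frontline agents need transfer instructions that are easy to remember. A threshold policy gives the agent one number for each congestion state: after that many failed attempts, transfer whenever this state occurs. The simplicity has a cost, because permission to transfer can never be withdrawn. A firm might want to transfer just before a lengthy attempt, but keep the customer once that attempt is over and a promising one is next. No threshold policy can do both.

Dada et al. (2026), henceforth DHK, evaluate threshold policies on 1.2 million random instances for each list length from three to six. Their largest optimality gap is 1.888%, and the largest gap falls as the list grows. A manager, however, has one particular list, which need not resemble a random one. This raises two questions. *How much can the best threshold policy lose? Which lists cause the loss?*

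In §3 we express the DHK model in terms of the cost of one request. In §4 we show that three attempts already allow a gap of 12.5%. We then determine the worst case when transfer decisions respond to a single congestion signal. It is the constant $\delta^*\approx0.20858$ given by

$$
\frac1{\delta^*}=\min_{x,y>0}\left\{\frac{e^x-1}{x}+\frac{x+y}{x(1-e^{-y})}\right\}. \tag{1}
$$

In §5 we allow both signals to matter, and we compare with policies that use neither. Proofs of the theorems are in the electronic companion (EC) that follows the references.

The paper makes three contributions. First, it gives a sharp guarantee for a class of instances that includes the expert parameters of DHK's numerical illustration, and it identifies the worst lists. Second, it proves a guarantee of 63.5% for every instance of the model, however long the list. Third, it shows that congestion information can raise revenue by a factor arbitrarily close to three, and no more.

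## 2. Overview and Related Literature

### 2.1 Overview

Let $R^*$ be the optimal long-run revenue per period, net of transfer fees. Let $R^{thr}$ be the best rate among threshold policies. We study the supremum over instances of

$$
\text{Gap}=1-R^{thr}/R^*.
$$

As in DHK's dynamic program, the agent's wage is sunk and is left out.

### 2.2 Related Research

**Gatekeeper Systems.** Shumsky and Pinker (2003) study referral incentives, and Hathaway et al. (2023) study how transfers respond to incentives and congestion. The model and the policy class that we analyze are due to DHK. They give numerical evidence and state a condition for threshold optimality, which we revisit in §4.1. Recent work considers routing with transfers (Ata and Kasikaralar 2026) and the choice of service depth in queues (Elmachtoub et al. 2026). We know of no earlier worst-case guarantee for threshold transfer policies.

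**Stopping at Random Opportunities.** An arrival or a free expert is a random opportunity to stop cheaply. Such opportunities also appear in optimal stopping (Dupuis and Wang 2002) and in maintenance, where Dekker and Dijkstra (1992) give conditions for an optimal control-limit policy. We bound the loss from a control limit without any monotonicity assumption on the attempts.

**Guarantees for Simple Policies.** Besbes et al. (2022) show that a static price earns at least $15/19$ of the optimal dynamic profit for a reusable resource. Elmachtoub and Shi (2023) and Bergquist and Elmachtoub (2023) develop this line further. These papers control admissions, whereas a gatekeeper controls when service ends. Our Theorem 4 borrows their idea of building a static policy by averaging the optimal one. Our other guarantees combine the usual linearization of a ratio objective (Dinkelbach 1967) with potential functions, in the spirit of amortized analysis (Sleator and Tarjan 1985).

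## 3. Live-Agent Model

### 3.1 Resolution Process

We use the dynamics in equations (2.1)–(2.6) of DHK. There is one agent and no waiting room. In each period a customer arrives ($Q=1$) with probability $q\in(0,1]$, and an expert is available ($A=1$) with probability $a\in(0,1]$. These signals are independent of each other and across periods.

Each admitted request earns $r>0$. The agent makes attempts $s=1,\dots,S$ in a fixed order. Attempt $s$ takes $\tau_s\ge1$ periods and succeeds with conditional probability $\rho_s$, where $\rho_S=1$. After a failure, the agent observes $(Q,A)$ and takes one of three actions.

- **Continue:** make the next attempt.
- **Warm transfer:** pay $c^w\ge0$, wait until an expert is available, and spend $\tau_w$ periods on the handoff.
- **Cold transfer:** pay $c^c>c^w$ and become free at once.

A free agent starts a new request immediately if $Q=1$, and otherwise waits for an arrival. Handling times are integers unless stated otherwise. Our upper bounds on the gap also hold for real $\tau_s\ge1$.

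A policy $\pi$ assigns an action to each $(s,Q,A)$, and $R(\pi)$ is its long-run rate. We distinguish three kinds of policy.

- A **threshold** policy has a cutoff and a transfer method for each $(Q,A)$. It transfers in that state exactly when $s$ is at least the cutoff.
- A policy is **$Q$-driven** if whether it transfers depends only on $(s,Q)$, and **$A$-driven** if this depends only on $(s,A)$. The method may depend on both signals.
- A **blind** policy is a threshold policy with the same cutoff and method in all four states.

### 3.2 Cost Formulation

A cycle runs from the start of one request to the start of the next. By renewal-reward theory, $R(\pi)$ is expected net revenue per cycle divided by expected cycle length.

Charge a price $R$ for each period, and let $J_R(\pi)$ be the expected fees and time charges in a cycle. Then

$$
R(\pi)\ge R\iff J_R(\pi)\le r, \tag{2}
$$

and equality on one side gives equality on the other.

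Let $d=(1-q)/q$ be the mean idle time after a success, and put $t_s=\tau_s+\rho_sd$. Attempt $s$ then costs $Rt_s$ in expectation. The cheaper transfer in state $(Q,A)$ costs

$$
g_R(Q,A)=\min\left\{c^c+R\,\frac{1-Q}{q},\;\; c^w+R\Big(\tau_w+d+\frac{1-A}{a}\Big)\right\}. \tag{3}
$$

To prove $R^{thr}\ge R(\pi)/\kappa$ when $R(\pi)>0$, we choose the unit of money so that $R(\pi)=\kappa$. By (2), it is then enough to find a threshold policy $\pi'$ with

$$
J_1(\pi')\le J_\kappa(\pi). \tag{4}
$$

## 4. Policy Analysis

We begin with a small example. We then state the guarantee and show that it cannot be improved.

### 4.1 A Three-Attempt Example

Take $q=1/2$, $a=1/3$, $r=6$, $c^c=4$, $c^w=3$, $\tau_w=3$, and

$$
(\tau_1,\tau_2,\tau_3)=(1,3,1),\qquad(\rho_1,\rho_2,\rho_3)=(0,0,1).
$$

Suppose the agent cold transfers after the first failure if $Q=1$, and otherwise finishes the list. Expected net revenue is 4 and expected cycle length is $7/2$. Hence $R^*\ge8/7$.

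Now consider a threshold policy at price 1. A transfer costs at least 4 if $Q=1$ and at least 6 if $Q=0$, while the last attempt costs 2. Let $\lambda\le1/2$ be the probability that, after the first failure, $Q=1$ and the policy transfers. After a second failure, it must transfer with probability at least $\lambda$. Continuing after the first failure therefore costs at least $5+2\lambda$. Since $5+2\lambda\le6$,

$$
J_1\ge1+4\lambda+(1-\lambda)(5+2\lambda)=6+\lambda(1-2\lambda)\ge r.
$$

Thus $R^{thr}\le1$, and the gap is at least 12.5%. The gap is continuous in the success probabilities, so the zeros can be replaced by small positive numbers.

This example also bears on Theorem 4(i) of DHK. That theorem asserts threshold optimality when $1/a>1/q$ and, for $s=2,\dots,S$,

$$
\frac{\tau_s}{\rho_s}-\frac{\tau_{s-1}}{\rho_{s-1}}\le\frac{1/a}{\rho_s}+\frac{1-a}{a}\cdot\frac{1-\rho_{s-1}}{\rho_{s-1}}.
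$$

The perturbed example satisfies this condition because every $\tau_s\le1/a$. So the condition, as printed in their main text, is not sufficient. We have not seen their electronic companion, and we do not use that theorem.

### 4.2 One Congestion Signal

For a signal probability $p\in(0,1)$, write $\theta=1-p$ and define $\delta_p$ by

$$
\frac1{\delta_p}=\min_{j,k\in\{1,2,\dots\}}\left\{\frac{\theta^{-j}-1}{jp}+\frac{j+k}{j(1-\theta^k)}\right\}. \tag{5}
$$

Set $\delta_1=0$.

**THEOREM 1a** *In every instance, $R^{thr}\ge(1-\delta_q)R(\pi)$ for each $Q$-driven policy $\pi$, and $R^{thr}\ge(1-\delta_a)R(\pi)$ for each $A$-driven policy $\pi$. Moreover, $\delta_p\le\delta^*$ for all $p$.*

**THEOREM 1b** *The gap is at most $\delta^*$ if any of the following holds:*

*(i) $(1-a)/a\le(\tau_w+d)/4$;*

*(ii) $q=1$;*

*(iii) at price $R^*$, one transfer method attains the minimum in (3) in all four states.*

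Condition (i) limits the mean wait for an expert to a quarter of the handoff time plus the subsequent idle time. It holds when $a=1$. It also holds, for every $q$ and every list, at the values $a=0.8$ and $\tau_w=3$ in DHK's numerical illustration. Condition (iii) describes their Cases 1 and 5. Table 1 gives some values of the bound.

**Table 1. The bound $\delta_p$**

| Signal probability $p$ | 0.8 | 0.5 | 0.2 | $p\to0$ |
|---|---|---|---|---|
| $\delta_p$ | 13.3% | 17.6% | 19.9% | 20.9% |

The proof compares three costs-to-go. They belong to the benchmark policy, to a threshold policy whose first cutoff has passed, and to a threshold policy that can still choose its cutoffs. Working backward through the list, we show that the benchmark always costs at least a weighted average of the other two, plus a nonnegative reserve. The reserve builds up over stretches where transfers are unwanted or impossible. It pays for the opportunities missed by postponing the cutoff.

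### 4.3 Worst-Case Instances

**THEOREM 2** *Among instances with $a=1$, the supremum of the gap is exactly $\delta^*$. This remains true if we require $r>c^c$. If $a=1$, $q<1$ is fixed, and real handling times $\tau_s\ge1$ are allowed, the supremum is exactly $\delta_q$.*

The worst lists repeat a block of $j$ short attempts, one long attempt, and $k-1$ more short attempts. A chance of resolution follows each block. Early in a block, an arrival is a good reason to transfer, because the long attempt lies ahead. Late in the block that time is sunk, and the customer is worth keeping. A threshold policy must either miss the early opportunities or take the late ones as well.

As $q\to0$, the worst blocks have $jq\approx1.220$ and $kq\approx1.242$, the minimizers in (1). These lists are long, and each chance of resolution is small. The worst case over lists of length $S$ cannot decrease with $S$, since one can always append attempts that are never reached. The declining maxima in DHK's experiments therefore do not carry over to the worst case.

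## 5. Extensions

### 5.1 Both Congestion Signals

Outside the conditions of Theorem 1b, the optimal policy may respond to the two signals on different parts of the list. A constant guarantee still holds.

**THEOREM 3** *Let $\mu=1/(1-\delta^*)$. In every instance,*

$$
R^{thr}\ge\frac{R^*}{1+\mu e^{-1/\mu}}>0.635\,R^*.
$$

The proof fixes the cutoffs in two stages. It first chooses a cutoff for the signal that offers the more expensive transfer, while the other signal is used freely before that cutoff. It then applies the one-signal analysis to that initial part of the list. Together, Theorems 2 and 3 place the worst-case gap of the unrestricted model between 20.8% and 36.5%.

### 5.2 Ignoring Congestion

A firm could simplify further by hiding both signals from the agent. Let $R^{blind}$ be the best rate among blind policies, and let $\tau_{\min}=\min_s\tau_s$.

**THEOREM 4** *In every instance,*

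$$
R^*\le\Big(1+\frac{2-q-a}{\tau_{\min}}\Big)R^{blind}.
$$

*The suprema over all instances of $R^*/R^{blind}$ and of $R^{thr}/R^{blind}$ both equal 3.*

For an informed agent, one period of work offers three chances at once: the request may be resolved, an expert may become free, or a customer may arrive. A blind agent must spend time on each separately. Because blind policies are threshold policies, Theorem 4 also shows that the gap is small whenever every attempt lasts many periods.

## 6. Conclusion

Threshold policies can lose about a fifth of optimal revenue, more than ten times the largest loss in DHK's experiments. Under the conditions of Theorem 1b they cannot lose more than $\delta^*$, and in every instance of the model they retain at least 63.5%. For managers, the lists to check are those that place a long attempt between runs of short ones, with a chance of resolution soon afterward.

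We have not determined the exact constant when both signals matter, or whether it exceeds $\delta^*$. Our proofs also rely on signals that are independent over time. Guarantees for a waiting room, or for persistent expert congestion, would need further ideas.

---

# Electronic Companion

## EC.1 A Comparison Lemma

In the following lemma, a transfer costs $z$ when a signal of probability $p$ is on and $F$ when it is off. Throughout the companion, a bar denotes truncation at $F$, so that $\bar C=\min\{C,F\}$.

**LEMMA 1** *Let $0<p<1$, $\theta=1-p$, $0\le z\le F\le z+1/p$, and $\kappa\ge1/(1-\delta_p)$. Let $t_s\ge1$ and $\rho_s\in[0,1]$ for $s=1,\dots,n$. Starting from $C_{n+1}=Y_{n+1}=Z_{n+1}\ge0$, define*

$$
\begin{aligned}
C_s&=\kappa t_s+(1-\rho_s)\big[p\min\{z,\bar C_{s+1}\}+\theta\bar C_{s+1}\big],\\
Y_s&=t_s+(1-\rho_s)\big[pz+\theta\bar Y_{s+1}\big],\\
Z_s&=t_s+(1-\rho_s)\min\big\{Z_{s+1},\;pz+\theta\bar Y_{s+1}\big\}.
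\end{aligned}
$$

*Then $Z_s\le C_s$ for all $s$.*

Here $C_s$ is the optimal cost from attempt $s$ onward at price $\kappa$. At price 1, $Y_s$ is the least cost for an agent who must transfer whenever the signal is on. Also at price 1, $Z_s$ is the least cost of a threshold policy whose "on" cutoff is no later than its "off" cutoff.

**Proof.** Put $\varepsilon=\kappa-1>0$.

*Step 1: auxiliary functions.* For $W\ge0$ and $\alpha\in[0,1]$, define

$$
\begin{aligned}
h(W)&=\min_{k\in\{0,1,\dots\}}\{kp+\theta^kW\},\\
u_\alpha(W)&=\varepsilon h(W)-(1-\alpha)\big(W-h(W)\big),\\
b(\alpha)&=\max_{j\in\{0,1,\dots\}}\{\alpha jp-\varepsilon(\theta^{-j}-1)\},\\
m(\alpha)&=\min\{b(\alpha),\varepsilon\}.
\end{aligned}
$$

The functions $h$ and $u_\alpha$ are concave. We have $h(W)=W$ on $[0,1]$ and $h(W)=p+h(\theta W)$ for $W\ge1$. The function $b$ is piecewise linear and nondecreasing, with $b(0)=0$. We need three inequalities:

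$$
b(\theta\alpha)\le\theta b(\alpha)+\varepsilon p-\theta\alpha p, \tag{6}
$$

$$
m(\alpha)-m(\theta\alpha)\le p\alpha, \tag{7}
$$

$$
\sup_{W\ge0}u_\alpha(W)\ge b(\alpha). \tag{8}
$$

For (6), the $j$th term in $b(\theta\alpha)$ equals $\theta$ times the $(j+1)$st term in $b(\alpha)$, plus $\varepsilon p-\theta\alpha p$.

For (7), suppose $j\ge1$ attains $b(\alpha)$. Comparison with $j-1$ gives $\alpha\ge\varepsilon\theta^{-j}$, so $b(\alpha)\ge\varepsilon+\varepsilon\theta^{-j}(jp-1)$. Thus the slope $jp$ of $b$ is at most 1 wherever $b\le\varepsilon$. Hence $m$ is 1-Lipschitz, which gives (7).

For (8), the term $j=0$ of $b(\alpha)$ equals $u_\alpha(0)=0$. For $j\ge1$, choose $W$ with $W-h(W)=jp$. This is possible because $W-h(W)$ is continuous, starts at zero and is unbounded. An index $k$ attaining $h(W)$ is at least 1, and $W=(j+k)p/(1-\theta^k)$. Since $\varepsilon/\kappa\ge\delta_p$, definition (5) gives $\varepsilon(\theta^{-j}-1+W)\ge\kappa jp$. Therefore

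$$
u_\alpha(W)=\varepsilon W-\kappa jp+\alpha jp\ge\alpha jp-\varepsilon(\theta^{-j}-1).
$$

*Step 2: the invariant.* Define the reserve

$$
\psi_\alpha(W)=b(\alpha)-\min\Big\{b(\alpha),\;b(\alpha)W,\;\max_{0\le w\le W}u_\alpha(w)\Big\}.
$$

It is nonnegative, convex and nonincreasing in $W$. On $[0,1]$ it equals $b(\alpha)-m(\alpha)W$, so its slope is at least $-\varepsilon$ everywhere.

Represent costs $(C,Y,Z)$ by

$$
V=1-p(C-z),\qquad W=1-p(Y-z),\qquad X=1-p(Z-z).
$$

Cost 0 corresponds to $\Omega=1+pz$, and cost $F$ corresponds to some $f\in[0,1]$. Call $\alpha$ *admissible* if $\psi_{\alpha'}(\Omega)=0$ for all $\alpha'\in[0,\alpha]$. Zero is admissible because $\psi_0\equiv0$.

Call $(V,W,X)$ *certified* if $0\le W\le X\le\Omega$ and, for some admissible $\alpha$,

$$
V\le(1-\alpha)W+\alpha X-\psi_\alpha(W). \tag{9}
$$

A certified triple has $V\le X$, that is, $Z\le C$. We use three further observations.

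- **(a)** If $V\le W$, then (9) holds with $\alpha=0$.
- **(b)** A convex combination of a certified triple and $(\Omega,\Omega,\Omega)$ is certified, because $\psi_\alpha$ is convex and $\psi_\alpha(\Omega)=0$.
- **(c)** Inequality (9) persists if $V$ falls by $\kappa t$, while $W$ and $X$ each fall by at most $t$ and $W$ stays nonnegative.

*Step 3: one observation of the signal.* Consider the map

$$
(C,Y,Z)\mapsto\big(\kappa+p\min\{z,C\}+\theta C,\;\;1+pz+\theta Y,\;\;1+\min\{Z,pz+\theta Y\}\big).
$$

In the new coordinates it reads

$$
W'=\theta W,\qquad X'=\max\{X-p,\theta W\},\qquad
V'=\begin{cases}\theta V-\varepsilon p,&V<1,\\ V-\kappa p,&V\ge1.\end{cases}
$$

We claim that it preserves certification. Clearly $0\le W'\le X'\le\Omega$, so only (9) needs checking.

*Case $V<1$.* If $V\le W$, then $V'\le W'$ and (a) applies. Otherwise $W<1$. Using (9), then $X\le X'+p$, and then (6) and (7),

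$$
\begin{aligned}
V'&\le\big(1-\alpha+m(\alpha)\big)W'+\theta\alpha X'+\theta\alpha p-\theta b(\alpha)-\varepsilon p\\
&\le\big(1-\theta\alpha+m(\theta\alpha)\big)W'+\theta\alpha X'-b(\theta\alpha).
\end{aligned}
$$

This is (9) with the admissible weight $\theta\alpha$.

*Case $V\ge1$ and $W\le1$.* Apply (c) with $t=p$.

*Case $V\ge1$ and $W>1$.* We first arrange that $u_\alpha$ is nondecreasing on $[0,W]$. The left derivative of $u_\alpha$ at $W$ is affine and increasing in $\alpha$, and it is positive at $\alpha=1$. Suppose it is negative at the current $\alpha$, and let $\hat\alpha>\alpha$ be the weight at which it vanishes.

For each $\alpha'\le\hat\alpha$, the concave function $u_{\alpha'}$ attains its supremum in $[0,W]$. By (8), $\psi_{\alpha'}(W)=0$, and so $\psi_{\alpha'}(\Omega)=0$. Thus $\hat\alpha$ is admissible. Since $X\ge W$ and $\psi_{\hat\alpha}(W)=0$, inequality (9) holds for $\hat\alpha$, and we replace $\alpha$ by it.

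With $u_\alpha$ nondecreasing on $[0,W]$, the sum $\psi_\alpha+u_\alpha$ is also nondecreasing there. Indeed, it has slope $\varepsilon-m(\alpha)\ge0$ on $[0,1]$ and equals $\max\{b(\alpha),u_\alpha\}$ on $[1,W]$. Hence

$$
\psi_\alpha(\theta W)-\psi_\alpha(W)\le u_\alpha(W)-u_\alpha(\theta W)=(\kappa-\alpha)p-(1-\alpha)pW.
$$

The other terms on the right of (9) fall by at most $(1-\alpha)pW+\alpha p$. The total fall is at most $\kappa p$, which proves the claim.

*Step 4: induction.* The triple representing $(\bar C_{n+1},\bar Y_{n+1},\bar Z_{n+1})$ is certified by (a). Suppose the barred triple at $s+1$ is certified. Apply Step 3, and then apply (b) with weight $\rho_s$ on zero cost. Because $pz+\theta\bar Y_{s+1}\le F$, replacing $Z_{s+1}$ by $\bar Z_{s+1}$ does not change the recursion. We therefore obtain a certified triple representing

$$
(C_s-\kappa t,\;Y_s-t,\;Z_s-t),\qquad t=t_s-(1-\rho_s)\ge0.
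$$

In particular, $Z_s\le C_s$.

If this triple is $(V,W,X)$, the barred triple at $s$ is

$$
\big(\max\{V-\kappa t,f\},\;\max\{W-t,f\},\;\max\{X-t,f\}\big).
$$

It is certified by (a) if its first entry is $f$. Otherwise it is certified by (c), since the right side of (9) is nondecreasing in $W$ and $X$. ∎

## EC.2 Proof of Theorem 1

**Theorem 1a.** Let $\pi$ be $Q$-driven with $R(\pi)>0$. If $q=1$, it transfers after a fixed number of failures or never, so it acts as a threshold policy. If $q<1$, apply Lemma 1 with $n=S$, zero terminal costs, and

$$
p=q,\qquad \kappa=\frac1{1-\delta_q},\qquad z=\mathbb E\,g_1(1,A),\qquad F=\mathbb E\,g_1(0,A).
$$

By (3), $0\le z\le F\le z+1/q$. The decision of $\pi$ to transfer is independent of $A$, and $g_\kappa\ge g_1$. Backward induction therefore gives $J_\kappa(\pi)\ge C_1$. Moreover, $Z_1$ is the cost at price 1 of a threshold policy that uses the cheaper method in each state. Lemma 1 gives (4).

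For $A$-driven policies, exchange the roles of the two signals.

To compare (5) with (1), put $x=-j\ln\theta$ and $y=-k\ln\theta$. The second terms agree. The first term in (5) is at least $(e^x-1)/x$, because $x\ge jp$. Thus $\delta_p\le\delta^*$.

**Theorem 1b.** Under (ii), every policy acts as an $A$-driven policy. Under (iii), $g_{R^*}$ depends on only one signal. Minimizing $J_{R^*}$ by backward induction then gives an optimal policy driven by that signal. Theorem 1a covers both cases.

Under (i), we may assume $q<1$. Scale money so that $R^*=\kappa=1/(1-\delta^*)$. Taking $x=y=1.2$ in (1) shows that $\delta^*>1/5$, so $\kappa>5/4$. A warm transfer made without looking at $A$ has expected cost at price 1 equal to

$$
c^w+\tau_w+d+\frac{1-a}{a}\le c^w+\kappa(\tau_w+d).
$$

Let $\hat g(Q)$ be the minimum of the left side and $c^c+(1-Q)/q$. Then $\hat g(Q)\le g_\kappa(Q,A)$ in every state. Apply Lemma 1 with $p=q$, $z=\hat g(1)$ and $F=\hat g(0)$. Every policy has $J_\kappa\ge C_1$, and $Z_1$ is again the cost of a threshold policy at price 1. This gives (4). ∎

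## EC.3 Proof of Theorem 2

When $a=1$, every policy acts as a $Q$-driven policy. The upper bounds therefore follow from Theorem 1a.

*The instance.* Fix $q<1$ and put $\theta=1-q$. Fix integers $j,k\ge1$, a number $N\ge(j+k)/(1-\theta^k)$, and an integer $c>N$. Put $t=N-j-k$, so that $t\ge\theta^kN$. Set

$$
c^c=c,\qquad c^w=c-1,\qquad\tau_w=2,\qquad r=c+1/q.
$$

The list consists of $n$ blocks of $j+k$ attempts, followed by a final attempt.

- Attempt $j+1$ of each block takes $1+t$ periods. The other attempts in the block take one period.
- The first attempt of each of blocks $2,\dots,n$ succeeds with probability $N/c$. All other attempts in the blocks fail.
- The final attempt takes $c-N+1$ periods and succeeds.

At price 1, the cheaper transfer costs $z=c$ if $Q=1$ and $F=r$ if $Q=0$.

*The best threshold policy.* Let $s_1$ and $s_0$ be the cutoffs for $Q=1$ and $Q=0$. Suppose $s_0<s_1$, and let $K$ be the policy's cost of continuing after failure $s_0$. If $K\ge z$, lowering $s_1$ to $s_0$ does not raise the cost. If $K<z$, raising $s_0$ by one does not. We may therefore assume $s_1\le s_0$, and the least threshold cost is $Z_1$ from Lemma 1.

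With $w_s=r-Y_s$ and $x_s=r-Z_s$, the recursions become

$$
\begin{aligned}
w_s&=\rho_sc-(\tau_s-1)+(1-\rho_s)\,\theta w_{s+1}^+,\\
x_s&=\rho_sc-(\tau_s-1)+(1-\rho_s)\max\{x_{s+1}-1,\;\theta w_{s+1}^+\}.
\end{aligned}
$$

At the final attempt, $w=x=N$. Suppose $w=x=N$ at the attempt that follows a block. The inequality $\theta^iN\le N-i$ holds at $i=0$ and $i=k$, and hence between them by convexity. Moving backward through the block, we find:

1. After $i<k$ steps, $(w,x)=(\theta^iN,\,N-i)$.
2. At the long attempt, $w=\theta^kN-t\le0$ and $x=j$.
3. Over attempts $j,\dots,2$ of the block, $w=0$ and $x$ falls by one at each step.
4. At the first attempt of the block, $w=x=\rho_sc$.

This last value is $N$ in blocks $2,\dots,n$ and 0 in block 1. Hence $Z_1=r$ and $R^{thr}=1$.

*A better policy.* Cold transfer exactly when $Q=1$ and the failed attempt is among the first $j$ of its block. Let $n\to\infty$ and then $c\to\infty$.

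Net revenue per cycle is $1/q+c\Pr(\text{the agent succeeds})$, which tends to

$$
\frac1q+N\sum_{i\ge1}\theta^{ji}=\frac1q+\frac{N}{\theta^{-j}-1}.
$$

In the limit, the agent enters $1/(1-\theta^j)$ blocks on average, and spends $(1-\theta^j)/q+\theta^j(N-j)$ periods on average in each block entered. Expected cycle length thus tends to $1/q+(N-j)/(\theta^{-j}-1)$. The supremum of the gap is therefore at least

$$
\left[\frac{\theta^{-j}-1}{jq}+\frac Nj\right]^{-1}.
$$

For real handling times, take $N=(j+k)/(1-\theta^k)$ with the minimizers of (5). This gives $\delta_q$.

For integer handling times, round $N$ up, which adds at most $1/j$ to the bracket. Fix $x,y>0$, take $j=\lceil x/q\rceil$ and $k=\lceil y/q\rceil$, and let $q\to0$. The bracket tends to the expression minimized in (1), which gives $\delta^*$. By continuity, the suprema are unchanged if all $\rho_s$ must be positive. ∎

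## EC.4 Proof of Theorem 3

By Theorem 1b we may assume $q,a<1$. Put $\kappa=1+\mu e^{-1/\mu}$, and scale money so that $R^*=\kappa$.

Let $F=g_1(0,0)$. Let $z_1\le z_2$ be the numbers $g_1(1,0)$ and $g_1(0,1)$ in increasing order. Number the two signals accordingly, and let $p_1,p_2$ be their probabilities. By (3), $g_1(1,1)=z_1$ and $0\le z_i\le F\le z_i+1/p_i$.

Write $\theta=1-p_2$. With zero terminal values at $S+1$, define

$$
\begin{aligned}
C_s&=\kappa t_s+(1-\rho_s)\big[p_1\min\{z_1,\bar C_{s+1}\}+(1-p_1)\big(p_2\min\{z_2,\bar C_{s+1}\}+\theta\bar C_{s+1}\big)\big],\\
Y_s&=t_s+(1-\rho_s)\big[p_1z_1+(1-p_1)(p_2z_2+\theta\bar Y_{s+1})\big],\\
Z_s&=\min\Big\{Y_s,\;\mu t_s+(1-\rho_s)\big[p_1\min\{z_1,\bar Z_{s+1}\}+(1-p_1)\bar Z_{s+1}\big]\Big\}.
\end{aligned}
$$

Since $g_\kappa\ge g_1$, we have $C_1\le r$. The quantity $Y_s$ is the least cost at price 1 for an agent who must transfer whenever either signal is on.

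*Step 1: some threshold policy has $J_1\le Z_1$.* Let $n+1$ be the first index with $Z_{n+1}=Y_{n+1}$. For $s\le n$, the sequence $Z_s$ follows the first recursion of Lemma 1, with signal 1, price $\mu$ and terminal cost $Y_{n+1}$.

Since $\mu\ge1/(1-\delta_{p_1})$, the lemma gives a threshold rule for signal 1 on the first $n$ attempts. Its cost at price 1, including the terminal cost, is at most $Z_1$. From attempt $n+1$ onward, follow the policy that attains $Y_{n+1}$. The set of states in which the combined policy transfers only grows with $s$, so it is a threshold policy.

It remains to show that $Z_1\le C_1$.

*Step 2: the invariant.* Put $\alpha_0=e^{-1/\mu}$, so that $\kappa=1+\mu\alpha_0$. Define

$$
\beta(\alpha)=\begin{cases}0,&0\le\alpha\le\alpha_0,\\ \mu\alpha_0-(\mu-1)\alpha+\mu\alpha\ln\alpha,&\alpha_0\le\alpha\le1,\end{cases}
$$

and let $M(\alpha)=1-\alpha+\beta(\alpha)$. The function $\beta$ is convex, with derivative $\beta'(\alpha)=(1+\mu\ln\alpha)^+\in[0,1]$. Hence $M$ is nonincreasing. Substitution gives

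$$
\kappa-\mu\alpha-M(\alpha)\ge\alpha\big(1-\beta'(\alpha)\big)\ge0, \tag{10}
$$

where the first inequality is an equality for $\alpha\ge\alpha_0$.

Call $(C,Y,Z)$ *good* if, for some $\alpha\in[0,1]$,

$$
C\ge\alpha Z+(1-\alpha)Y+\beta(\alpha)(Y-z_2)^+. \tag{11}
$$

A triple with $Y\le C$ is good, with $\alpha=0$. A good triple with $Z\le Y$ has $Z\le C$. Three operations preserve goodness:

- lowering $Y$ or $Z$;
- averaging with $(o,o,o)$ for any $o\le z_2$, by convexity;
- adding $t(\kappa,1,\mu)$ for $t\ge0$, by (10).

*Step 3: induction.* The terminal triple is good. Suppose that $(C,Y,Z)=(\bar C_{s+1},\bar Y_{s+1},\bar Z_{s+1})$ is good. Since $Z\le Y$, we have $Z\le C$.

*Case $C\le z_2$.* The triple $(C,Y',Z)$ is good for every $Y'\le\max\{Y,z_2\}$. To see this, keep $\alpha$ if $Y\ge z_2$, and use $\alpha=1$ otherwise. If $C\le z_1$, take $Y'=p_1z_1+(1-p_1)(p_2z_2+\theta Y)$. If $C>z_1$, take $Y'=p_2z_2+\theta Y$ and then average with $(z_1,z_1,z_1)$, giving that point weight $p_1$.

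*Case $C>z_2$.* We claim that

$$
(\kappa+p_2z_2+\theta C,\;\;1+p_2z_2+\theta Y,\;\;\mu+Z) \tag{12}
$$

is good. This is immediate if $Y\le C$. Otherwise, both $Y$ and the second entry of (12) exceed $z_2$. Put $y=F-z_2$, $\eta=p_2y\le1$, and $(v,w,x)=(F-C,F-Y,F-Z)$. Then (11) reads

$$
v\le\alpha x+M(\alpha)w-\beta(\alpha)y,
$$

and (12) corresponds to $(\theta v+\eta-\kappa,\;\theta w+\eta-1,\;x-\mu)$.

Use the weight $\gamma=\theta\alpha$ for (12). We have $w\ge0$ and $M(\gamma)\ge M(\alpha)$. Convexity gives $\theta\beta(\alpha)-\beta(\gamma)\ge p_2\big(\gamma\beta'(\gamma)-\beta(\gamma)\big)$. The slack in (11) for the new triple is therefore at least

$$
\begin{aligned}
&\kappa-\mu\gamma-M(\gamma)-\eta\big(1-M(\gamma)\big)+\big(\theta\beta(\alpha)-\beta(\gamma)\big)y\\
&\qquad\ge\kappa-\mu\gamma-M(\gamma)-\eta\gamma\big(1-\beta'(\gamma)\big),
\end{aligned}
$$

which is nonnegative by (10). This proves the claim. Now average (12) with $(z_1,z_1,z_1)$, giving that point weight $p_1$.

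In both cases, next average with $(0,0,0)$, giving it weight $\rho_s$. Then add $t(\kappa,1,\mu)$, where $t=t_s$ in the first case and $t=t_s-(1-p_1)(1-\rho_s)\ge0$ in the second. The result is a good triple $(C_s,Y_s,Z^\dagger)$ with $Z^\dagger\ge Z_s$. Hence $(C_s,Y_s,Z_s)$ is good, and $Z_s\le C_s$.

The barred triple at $s$ is also good. If $C_s\ge F$, then $\bar Y_s\le\bar C_s$. Otherwise, truncation only lowers $Y_s$ and $Z_s$.

Thus $Z_1\le C_1\le r$. Step 1 and (2) give $R^{thr}\ge1=R^*/\kappa$. Numerically, $\mu\approx1.26356$ and $1/\kappa\approx0.63587$. ∎

## EC.5 Proof of Theorem 4

*The bound.* Run an optimal policy on simulated signals that have the correct distribution but are independent of the real ones. Drawn in advance, these signals determine a cutoff and a method. The imitation is therefore a mixture of blind policies, and its rate is at most $R^{blind}$. It has the same expected net revenue and the same expected time spent on attempts as the optimal policy.

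Suppose the optimal policy transfers in state $(Q,A)$. For a cold transfer, the imitation takes longer in expectation by $d-(1-Q)/q\le dQ$. For a warm transfer, it takes longer by $(1-a)/a-(1-A)/a\le A(1-a)/a$.

Charge both upper bounds at every decision epoch reached. The expected charge per epoch is $qd+(1-a)=2-q-a$. If $L$ is the expected cycle length of the optimal policy, the expected number of epochs is at most $L/\tau_{\min}$. The imitation's expected cycle length is thus at most $L\big(1+(2-q-a)/\tau_{\min}\big)$, which proves the bound.

*Tightness.* Let $1/\rho$ be a large integer. Take $\tau_s=1$ and $\rho_s=\rho$ for $s<S$, and set

$$
\tau_S=c^c=1/\rho,\qquad a=2\rho,\qquad c^w=c^c-1/a,\qquad\tau_w=1,\qquad r=c^c+d.
$$

At price 1, a blind transfer of either kind costs $r$, and so does the final attempt. An earlier attempt followed by a cost of $r$ costs $1+\rho d+(1-\rho)r=r$. Every blind policy therefore has rate 1.

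Consider the threshold policy that warm transfers if $A=1$, cold transfers if $(Q,A)=(1,0)$, and otherwise continues. As $S\to\infty$, its expected number of attempts tends to

$$
\nu=\frac1{1-(1-\rho)(1-a)(1-q)}.
$$

In this limit, the agent succeeds with probability $\rho\nu$ and warm transfers with probability $(1-\rho)a\nu$. Expected net revenue is $d+(2-\rho)\nu$, and expected cycle length is $\nu+d\rho\nu+(1+d)(1-\rho)a\nu$.

As $\rho\to0$, we have $\nu\to1/q$, and the rate tends to $3-q$. Letting $q\to0$ completes the proof. ∎
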